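\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\title{Tape wars with arbitrary codes:\\
How much can selfish parties store on one tape?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\says}[1]{\par\smallskip\hangindent1em\noindent\textsc{#1}:\enskip}

\begin{document}
\maketitle

\begin{abstract}
Several parties punch their messages on the same tape, independently and
without looking, and each wants to read back as much of her own data as she
can. Toffoli found that two parties who choose only a punch density settle at
a total of about 0.48 bit per cell, against 1 bit for cooperation. We let the
parties choose arbitrary codes and ask for the best Nash equilibrium.
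Following Berry and Tse, we allow each party's writer to share a secret key
with her reader.

\smallskip
For two parties the best total lies between 0.9991 and 0.9994 bit per cell:
coding recovers nearly all of the loss, but no code recovers all of it. For
$K$ parties the best total lies between $Ke^{-K}$ and $Ke^{-K+\sqrt{2K}+1}$
nats per cell, so no code prevents an exponential collapse.

\smallskip
Finally, if the keys have vanishing rate and $K\ge24$, every rate is zero at
equilibrium. Whether the same holds for fewer parties is left open.
\end{abstract}

Alice and Bob have one reel of paper tape between them. Each runs it through a
punch, and each later tries to recover her or his own data from the combined
holes. They could divide the reel in half, but nobody would enforce the
division, and each would gain by punching the other's half as well. An
arrangement will last only if neither of them can profit by leaving it.

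How much information can a lasting arrangement put on the tape? What happens
when more parties join? And does it matter whether they can keep their
codebooks secret?

\medskip

This contest is the ``tape war'' of Toffoli \cite[\S IV-B]{toffoli}. He asked
whether escalating punch densities would destroy the tape's capacity, and
showed that they stop at about $0.609$, leaving each party $0.240$ bit per
cell. His parties are \emph{canonical}: each treats the other's punches as
independent and identically distributed, and chooses only a density. We remove
this restriction, both from the arrangement and from the ways of leaving it.
His total of $0.48$ bit can then be raised above $0.9991$, but not to $0.9994$
(Theorem~\ref{th:two}). With $K$ parties, on the other hand, arbitrary codes
do no better in the exponent than canonical ones (Theorem~\ref{th:many}). Both
results allow secret keys. Without them, $24$ or more parties can store
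nothing at equilibrium (Theorem~\ref{th:keyless}).

Cooperative reuse of a write-once medium goes back to Rivest and Shamir
\cite{rs} and to Wolf, Wyner, Ziv, and K\"orner \cite{wwzk}. Concurrent use is
the \textsc{or} multiple-access channel, studied with cooperating users in
\cite{chv}. Games on other shared channels are treated, for instance, in
\cite{la,mw}. The closest work to ours is that of Berry and Tse \cite{bt},
whose notion of equilibrium we adopt. For two users of a linear deterministic
interference channel, they show that some equilibrium always attains the
cooperative sum rate, and they note that keys can be dispensed with. On tape
the first property fails already for two parties, and the second fails for
$24$ or more. We know of no earlier treatment of the tape game with
unrestricted codes.

\medskip

The ideas are explained informally in \S\ref{s:dialogue}. The proofs do not
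depend on that section.

\section{Orientation}\label{s:orient}

Fix a number $K\ge2$ of parties, each consisting of a writer and a reader. The
tape starts blank and is divided into blocks of $n$ cells. A \textbf{scheme}
for party $k$ specifies
\begin{itemize}
\item a message $M_k$, uniform over $e^{nR_k}$ values, where $R_k$ is her
\textbf{rate};
\item a \textbf{key} $S_k$, seen only by her writer and her reader;
\item a \textbf{pattern} $X_k\in\{0,1\}^n$, which the writer computes from
$M_k$, $S_k$, and private coins;
\item a rule by which the reader estimates $M_k$ from $S_k$ and the final
state of the block.
\end{itemize}
All messages, keys, and coins take finitely many values, are mutually
independent, and are drawn afresh for each block. The schemes themselves are
public. They need not treat all cells alike.

We write 1 for ``spare'' and for ``blank,'' and 0 for ``punch'' and for
``hole.'' With products taken cell by cell, the final state of a block is
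\[
 Y=X_1X_2\cdots X_K=X_kV_k,\quad\text{where } V_k=\prod_{j\ne k}X_j .
\]

Suppose that party $k$ abandons her scheme while the others keep theirs. She
may use any code, extending over any number of blocks. She faces a memoryless
channel $x\mapsto xV_k$ whose letters are whole blocks. By Shannon's theorem,
the supremum of her reliable rates is the \textbf{best reply}
\begin{equation}\label{e:reply}
 B_k=\frac1n\max_{X'}I(X';X'V_k),
\end{equation}
where $X'$ ranges over all random patterns independent of $V_k$.

A $K$-tuple of schemes is an \textbf{$\varepsilon$-equilibrium} if, for every
$k$, reader $k$ errs with probability at most $\varepsilon$ and
$R_k\ge B_k-\varepsilon$. A rate vector is an \textbf{equilibrium} if it is
the limit of the rate vectors of a sequence of $\varepsilon$-equilibria with
$\varepsilon\to0$; the block length may vary along the sequence. This is a
block-error form of the definition in \cite{bt}. The equilibrium is
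\textbf{keyless} if the sequence can be chosen so that $H(S_k)/n\to0$ for
every $k$. Private coins are not restricted in either case.

The zero vector is a keyless equilibrium: if everybody punches every cell,
nobody gains by stopping. We are interested in the other extreme,
\[
 W_K=\sup\{R_1+\dots+R_K\},
\]
the supremum being over all equilibria.

\section{Notation}

Logarithms are natural and $\bit=\ln2$. Entropy and mutual information are
denoted by $H$ and $I$. The binary entropy function is
\[
 h(x)=x\ln\frac1x+g(x),\qquad g(x)=(1-x)\ln\frac1{1-x}.
\]
The function $g$ is concave, and
\begin{equation}\label{e:g}
 x-x^2\le g(x)\le x-x^2/2\qquad(0\le x\le1).
\end{equation}
In particular, $h(x)\le x\ln(e/x)$.

A pattern is identified with the set of cells it spares, and $X(z)$ is the
restriction of $X$ to a set $z$ of cells. For cell $i$ we put
\[
 a_{ki}=P(X_{ki}=1),\quad v_{ki}=\prod_{j\ne k}a_{ji},\quad
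 s_i=\prod_{j}a_{ji}.
\]
Thus $s_i$ is the probability that the cell stays blank. Angle brackets
denote an average over the $n$ cells. Along a sequence of schemes or patterns,
$o(1)$ is a quantity tending to zero and $o(n)$ means $n\cdot o(1)$.

\section{Shared tape as a channel}

\subsection{One cell}

Suppose that the others leave a cell blank with probability $v$, and that a
party spares it with probability $b$. The mutual information between her
action and the state of the cell is $h(vb)-bh(v)$. This is the Z-channel. As in
\cite[\S III]{toffoli}, the maximum over $b$ and its location are
\begin{equation}\label{e:C}
 C(v)=\ln\bigl(1+e^{-h(v)/v}\bigr),\qquad
 \hat b(v)=\frac1{v+e^{g(v)/v}},
\end{equation}
with $C(0)=0$. The function $C$ is increasing, because $h(v)/v$ is decreasing.
It is convex, because mutual information is convex in the channel. Since
$g(vb)\ge bg(v)$, we have $h(vb)-bh(v)\ge vb\ln(1/b)$, and $b=1/e$ gives
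\begin{equation}\label{e:ve}
 C(v)\ge v/e .
\end{equation}
By \eqref{e:g}, $1/\hat b(v)\le v+e^{1-v/2}$. The right side is convex and is
at most $e$ at both $v=0$ and $v=1$. Hence
\begin{equation}\label{e:bhat}
 1/e\le\hat b(v)\le1 .
\end{equation}
(For the role of $1/e$ in this channel see also \cite{golomb}.)

\subsection{From equilibria to patterns}

Consider a sequence of schemes that defines an equilibrium. Fano's inequality
gives $H(M_k|Y,S_k)=o(n)$, and $(M_k,S_k)\to X_k\to Y$ is a Markov chain.
Therefore
\begin{equation}\label{e:fano}
\begin{aligned}
 nR_k-o(n)&\le I(M_k,S_k;Y)\le I(X_k;Y)\\
          &\le nB_k\le nR_k+o(n).
\end{aligned}
\end{equation}
Since the patterns are independent,
$\sum_kI(X_k;Y)\le H(Y)\le\sum_ih(s_i)$. On the other hand, for a reply $X'$
with independent cells, $I(X';X'V_k)\ge\sum_iI(X'_i;X'_iV_{ki})$. Optimizing
each cell gives $B_k\ge\av{C(v_{ki})}$. The total rate is thus confined on
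both sides:
\begin{equation}\label{e:squeeze}
 \sum_k\av{C(v_{ki})}-o(1)\le\sum_kR_k\le\av{h(s_i)}+o(1).
\end{equation}

\subsection{From patterns to equilibria}

Conversely, let $X_1,\dots,X_K$ be any independent random patterns on $n$
cells, and define $B_k$ by \eqref{e:reply}. Build a scheme on $mn$ cells as
follows. The key of party $k$ is a random codebook, each of whose words
consists of $m$ independent copies of $X_k$. She punches the word indexed by
her message.

What she punches is then distributed exactly as $m$ independent copies of
$X_k$. So every party faces $m$ independent uses of her original channel, and
her best reply per cell is still $B_k$. By the random coding theorem, as
$m\to\infty$ her rate can approach $I(X_k;Y)/n$ with error probability tending
to zero. This proves the following.

\begin{lemma}\label{l:patterns}
Suppose that, along a sequence of $K$-tuples of independent patterns, both
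$I(X_k;Y)/n$ and $B_k$ tend to $R_k$ for every $k$. Then $(R_1,\dots,R_K)$ is
an equilibrium.
\end{lemma}

As a first application, let all parties spare all cells independently with
probability $a$. Each then faces a memoryless channel, so $B_k=C(a^{K-1})$. By
\eqref{e:bhat}, the continuous map $a\mapsto\hat b(a^{K-1})$ has a fixed point
in $[1/e,1]$. There $I(X_k;Y)=nB_k$, and we obtain a \textbf{canonical
equilibrium}. For $K=2$ it is Toffoli's, with $a\approx0.391$. In general,
\eqref{e:ve} gives
\begin{equation}\label{e:canon}
 W_K\ge KC(a^{K-1})\ge Ke^{-K}.
\end{equation}

\section{A dialogue at the punch}\label{s:dialogue}

\says{Bob} Let each of us spare a fraction $1/\sqrt2$ of the cells. Half the
tape stays blank. If we publish our codebooks and decode both messages, we get
half a bit each.

\says{Alice} Then I would ignore your codebook, treat your holes as noise, and
punch more heavily. That pays $0.511$ bit. To remove the temptation you must
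spare a little less, say $0.696$.

\says{Bob} If we both do that, fewer than half the cells stay blank. Now I gain
by sparing \emph{more}. I can still decode your message, and the tape has more
entropy.

\says{Alice} So I shall publish a list of patterns, but secretly omit about 3\%
of the punches in the one I use. Each extra cell you spare shows you more of my
omissions, and to you they are noise. I can tune them so that $0.696$ is exactly
your best density. You do the same for me.

\says{Bob} Doesn't all that noise waste the tape?

\says{Alice} Very little. My omissions carry my data, and my reader has the key
to them. Our total suffers only from the cells that both of our list patterns
would punch, and that loss is of second order in the 3\%.

\says{Bob} Could we bring in the rest of the department?

\says{Alice} Decoding one another is worth at most one nat per blank cell,
however many of us there are. Shared among many, it buys little restraint from
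each. Most of us would spare about $1/e$ of the cells, and hardly a blank would
survive.

\section{Two parties}

\subsection{A ceiling}

Let $K=2$, and put $m_i=\sqrt{a_{1i}a_{2i}}$ and $m_0=0.6965$. Since $C$ is
convex and increasing, \eqref{e:squeeze} gives
\begin{equation}\label{e:two}
 2C(\av{m_i})-o(1)\le R_1+R_2\le\av{h(m_i^2)}+o(1).
\end{equation}
We have $h(m_0)/m_0<0.8813<\ln(1+\sqrt2)$, so $2C(m_0)>\ln2$ by \eqref{e:C}.
The right side of \eqref{e:two} is at most $\ln2+o(1)$. Hence
$\av{m_i}<m_0$ from some point of the sequence on.

The function $m\mapsto h(m^2)$ lies below its tangent at $m_0$ on all of
$[0,1]$. On $[\frac12,1]$ this follows from concavity, the second derivative
being
\[
 2\ln\frac{1-m^2}{m^2}-\frac4{1-m^2}\le2\ln3-4<0 .
\]
On $[0,\frac12]$ the function is at most $h(\frac14)<0.57$. The tangent exceeds
$0.62$ there, since its slope lies in $(0,0.1)$ and its value at $m_0$ exceeds
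$0.69$.

The tangent is increasing and $\av{m_i}<m_0$, so averaging gives
$\av{h(m_i^2)}\le h(m_0^2)$. Consequently
\begin{equation}\label{e:ceiling}
 W_2\le h(m_0^2)<0.69271<0.9994\ \bit .
\end{equation}

\subsection{Public lists and secret omissions}

We now construct an equilibrium just below this ceiling. It uses superposition
coding, as in \cite{hk}. The use of keyed randomness to take away an
opponent's incentive is an idea of \cite{bt}.

First consider one cell. Put $a=0.696$ and $s=a^2$. For a small $\delta>0$,
let $\sU$ be a bit that equals 0 with probability $w=(1-a)/(1-\delta)$. Obtain
$\sX$ from $\sU$ by turning a 0 into a 1 with probability $\delta$; we call
this an \textbf{omission}. Then $P(\sX=1)=a$. Let
\[
 \gamma=H(\sX|\sU)=wh(\delta).
\]
As $\delta$ goes from 0 to $1/32$, $\gamma$ goes continuously from 0 to more
than $0.0436$. We may therefore fix $\delta\in(0,1/32)$ so that
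\begin{equation}\label{e:tune}
 \gamma=a\ln\frac{1-s}{s}\approx0.04340 .
\end{equation}

Take two independent copies $(\sU_1,\sX_1)$ and $(\sU_2,\sX_2)$, let
$\sY=\sX_1\sX_2$, and define
\[
 r=\tfrac12I(\sU_1,\sU_2;\sY)>0,\qquad R=h(s)-r-a\gamma .
\]
Since $a=1-w+w\delta$, we have
\begin{align*}
 2r&=h(s)-2w(1-w)h(\delta)-w^2h(\delta^2),\\
 2a\gamma&=2w(1-w)h(\delta)+2w^2\delta h(\delta).
\end{align*}
Thus $2R=h(s)-w^2\bigl(2\delta h(\delta)-h(\delta^2)\bigr)$. By \eqref{e:g},
\[
 2\delta h(\delta)-h(\delta^2)=2\delta g(\delta)-g(\delta^2)\le\delta^2 .
\]
Now $h(s)>0.692661$ and $(w\delta)^2<(0.304/31)^2<0.000097$, while
\eqref{e:C} gives $2C(a)<0.69250$. Hence
\begin{equation}\label{e:numbers}
 2R>0.69256>0.9991\ \bit,\qquad R>C(a).
\end{equation}

Now take $n$ cells. Give each party a fixed \textbf{list} of
$L=\lceil e^{nr}\rceil$ words in $\{0,1\}^n$. To form $X_k$, party $k$ chooses
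a uniform index $T_k$ and applies independent omissions to the word with that
index. We claim that the lists can be chosen so that, as $n\to\infty$:
\begin{itemize}
\item[(i)] in each list, the fraction of words with a 0 in cell $i$ is
$w+o(1)$, uniformly in $i$;
\item[(ii)] for $k=1,2$, and uniformly over \emph{all} sets $z$ of cells,
\[
 H(X_k(z))\ge\min\{|z|h(a),\ nr+|z|\gamma\}-o(n);
\]
\item[(iii)] $H(Y)\ge nh(s)-o(n)$.
\end{itemize}
Entropy formulas of this kind are familiar for random codes; see, e.g.,
\cite{bek}. We give a proof because a defector sees the lists before choosing
which cells to spare, so that the uniformity in (ii) is essential.

Draw all symbols of both lists independently with the law of $\sU$. We first
bound the entropies on average over the lists, by the Jensen argument used in
\cite{hou}.

For (ii), write $H(X_k(z))=H(X_k(z)|T_k)+I(T_k;X_k(z))$. The first term has
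average $|z|\gamma$. Let $u_1,\dots,u_L$ be the words restricted to $z$, let
$x$ be obtained from $u_1$ by omissions, and let $p$ denote probabilities under
the product of the one-cell laws. By symmetry, the second term has average
\[
 \E\ln\frac{p(x|u_1)}{L^{-1}\sum_tp(x|u_t)}
 \ge-\E\ln\bigl(L^{-1}+e^{-\iota}\bigr),
\]
where $\iota=\ln[p(x|u_1)/p(x)]$. The inequality is Jensen's, applied to
$u_2,\dots,u_L$. The right side is at least $\E\min\{\ln L,\iota\}-\ln2$. The
variable $\iota$ is a sum of $|z|$ independent bounded terms, with total mean
$|z|(h(a)-\gamma)$ and standard deviation $O(\sqrt n)$. So (ii) holds on
average, with error $O(\sqrt n)$ uniformly in $z$.

For (iii), the average of $H(Y|T_1,T_2)$ is $n(h(s)-2r)$. Apply the same
argument to the $L^2$ pairs of indices, grouped by which of the two indices are
the true ones. It shows that the average of $I(T_1,T_2;Y)$ is at least
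\[
 -\E\ln\bigl(L^{-2}+L^{-1}e^{-\iota_1}+L^{-1}e^{-\iota_2}
 +e^{-\iota_{12}}\bigr).
\]
Here, if $u,u'$ are the two chosen words and $y$ is the tape, then
$\iota_1,\iota_2,\iota_{12}$ are the logarithms of the ratios of $p(y|u,u')$ to
$p(y|u')$, $p(y|u)$, and $p(y)$, respectively. Each has standard deviation
$O(\sqrt n)$. The mean of $\iota_{12}$ is $2nr$. The other two have the common
mean $nI(\sU_1;\sY|\sU_2)$, which is at least $nr$, because independence of
$\sU_1$ and $\sU_2$ gives
\[
 I(\sU_1;\sY|\sU_2)+I(\sU_2;\sY|\sU_1)\ge I(\sU_1,\sU_2;\sY).
\]
Bounding the sum of four terms by four times the largest, we find that the
average of $I(T_1,T_2;Y)$ is at least $2nr-O(\sqrt n)$. So (iii) also holds on
average.

To pass to a single pair of lists, we use McDiarmid's inequality \cite{mcd}. If
changing any one of $N$ independent arguments changes a function by at most
$c$, then the function falls $t$ or more below its mean with probability at
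most $\exp(-2t^2/(Nc^2))$. Our arguments are the $2L$ words. Changing one word
moves the law of $X_k(z)$, or of $Y$, by at most $1/L$ in total variation. By
coupling and Fano's inequality, the entropy then changes by at most
\[
 h(1/L)+(n\ln2)/L=O(n/L).
\]
Each of our $2^{n+1}+1$ entropies therefore falls $\sqrt n$ below its mean with
probability $\exp(-\Omega(L/n))$. Likewise, each fraction in (i) differs from
$w$ by more than $1/n$ with probability $\exp(-\Omega(L/n^2))$. Since $L$ grows
exponentially, a union bound proves the claim.

\subsection{No reply does better}

Fix such lists. By (i), $a_{ki}=a+o(1)$ uniformly, and
\[
 H(Y|X_2)\le\ln L+H(Y|X_2,T_1)=n(r+a\gamma)+o(n).
\]
Together with (iii), this gives
\begin{equation}\label{e:gets}
 I(X_2;Y)\ge nR-o(n).
\end{equation}

Let $X'$ be any pattern independent of $X_1$, and put $Y'=X'X_1$. The fraction
$\theta=|X'|/n$ takes at most $n+1$ values. Given $\theta$, the expected
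fraction of blanks in $Y'$ is $a\theta+o(1)$. By subadditivity of entropy and
concavity of $h$,
\[
 H(Y')\le\ln(n+1)+n\,\E h(a\theta)+o(n).
\]
Given $X'=z$, the tape $Y'$ is equivalent to $X_1(z)$. So by (ii),
\[
 H(Y'|X')\ge n\,\E\min\{\theta h(a),\ r+\theta\gamma\}-o(n).
\]
Both error terms are uniform in $X'$. Subtracting, we see that $B_2$ is at most
$o(1)$ plus the larger of
\[
 \max_b\,[h(ab)-bh(a)]\quad\text{and}\quad\max_b\,[h(ab)-r-b\gamma],
\]
with $b$ ranging over $[0,1]$. The first maximum is $C(a)$. In the second, the
bracket is concave in $b$, and by \eqref{e:tune} its derivative vanishes at
$b=a$. That maximum is therefore $R$.

By \eqref{e:numbers}, it follows that $B_2\le R+o(1)$. With \eqref{e:gets},
both $I(X_2;Y)/n$ and $B_2$ tend to $R$. The same argument applies to party~1,
so $(R,R)$ is an equilibrium by Lemma~\ref{l:patterns}. Combining
\eqref{e:numbers} with \eqref{e:ceiling}, we have proved

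\begin{theorem}\label{th:two}
For two parties with arbitrary codes and keys,
\[
 0.9991\ \bit<W_2<0.9994\ \bit .
\]
The lower bound is exceeded by an equilibrium with equal rates.
\end{theorem}

\section{Many parties}

Let $K\ge2$ be arbitrary, and consider an equilibrium of total rate $W$. By
\eqref{e:ve} and the inequality of arithmetic and geometric means,
\[
 \sum_kC(v_{ki})\ge\frac1e\sum_kv_{ki}\ge\frac Ke\,s_i^{1-1/K}.
\]
Call the last quantity $t_i$. Define $f$ on $[0,K/e]$ by $f(t)=s\ln(e/s)$,
where $s\in[0,1]$ now denotes the solution of $t=(K/e)s^{1-1/K}$. Then
\eqref{e:squeeze} implies
\begin{equation}\label{e:tf}
 \av{t_i}-o(1)\le W\le\av{f(t_i)}+o(1).
\end{equation}

To study $f$, write $s=e^{x-K}$ with $x\le K$. Then $t=Kse^{-x/K}$ increases
with $x$, and $f(t)=s(K+1-x)$. Hence
\[
 \frac{f(t)}t=\frac{K+1-x}{K}\,e^{x/K},\qquad
 f'(t)=\frac{K-x}{K-1}\,e^{x/K}.
\]
The first expression is largest at $x=1$, where both equal $e^{1/K}$. The
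second is nonnegative and decreasing for $1\le x\le K$. Let $t^*$ correspond to
$x=1$, and put
\[
 F(t)=\begin{cases}e^{1/K}t,&t\le t^*,\\ f(t),&t\ge t^*.\end{cases}
\]
Then $F$ is concave, nondecreasing, and at least $f$. Pass to a subsequence
along which $\av{t_i}$ has a limit $\tau$. By \eqref{e:tf} and Jensen's
inequality,
\[
 \tau\le W\le F(\tau).
\]

If $\tau\le t^*$, then $W\le F(t^*)=Ke^{1-K}$. Otherwise $\tau$ corresponds to
some $x>1$, and the inequality $\tau\le f(\tau)$ reads
\[
 Ke^{-x/K}\le K+1-x .
\]
For $y\ge0$ we have $e^{-y}\ge(2-y)/(2+y)=1-y+y^2/(2+y)$. Taking $y=x/K$ yields
$x^2\le2K+x$, and so $x\le\sqrt{2K}+1$. Finally, $W\le f(\tau)\le Ke^{x-K}$.
Together with \eqref{e:canon}, this proves

\begin{theorem}\label{th:many}
For $K\ge2$ parties with arbitrary codes and keys,
\[
 Ke^{-K}\le W_K\le Ke^{-K+\sqrt{2K}+1}.
\]
In particular, $W_K^{1/K}\to1/e$.
\end{theorem}

Twenty parties, who could share a full bit per cell by cooperating, thus store
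less than $10^{-4}$ bit per cell at any equilibrium. The constant $1/e$ is the
factor by which heavily used tape shrinks at each canonical, full-capacity use
in \cite[\S V]{toffoli}. Here it is the asymptotic factor per additional
selfish party, whatever codes are used.

\section{Tape without secrets}

The equilibria constructed so far rely on keys, through
Lemma~\ref{l:patterns}. We now show that, without keys, no party can settle on
sparing less than half of the cells that matter. When there are many parties,
this is incompatible with \eqref{e:squeeze}, which requires most of them to
spare about $1/e$.

\subsection{Sparing more cells}

Let $X$ and $V$ be independent patterns, each with arbitrary dependence among
its cells. Put $a_i=P(X_i=1)$ and $v_i=P(V_i=1)$. Obtain $X'$ from $X$ by
independent omissions, with probabilities chosen so that
$P(X'_i=1)=b_i\ge a_i$. Let $Y=XV$ and $Y'=X'V$. Then
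\[
 H(Y'|Y)\ge H(Y'|X,V)=\sum_iv_iH(X'_i|X_i).
\]
A hole in $Y'$ is also a hole in $Y$. Given a blank in cell $i$ of $Y'$, that
cell of $Y$ is blank with probability $a_i/b_i$. Therefore
\[
 H(Y|Y')\le\sum_iv_ib_ih(a_i/b_i)=\sum_iv_iH(X_i|X'_i).
\]
Subtracting the two bounds gives the \textbf{sparing inequality}
\begin{equation}\label{e:sparing}
 H(Y')-H(Y)\ge\sum_iv_i\bigl(h(b_i)-h(a_i)\bigr).
\end{equation}
To turn this extra entropy into extra rate, we must show that the newly spared
cells reveal almost no additional noise.

\subsection{Private coins leave no trace}

From now on, consider a sequence of schemes defining a keyless equilibrium. Put
$A_k=(M_k,S_k)$ and $A=(A_1,\dots,A_K)$, and let $A_{-k}$ be $A$ with $A_k$
removed. By Fano's inequality,
\begin{equation}\label{e:public}
 H(A|Y)\le\sum_k\bigl(H(S_k)+H(M_k|Y,S_k)\bigr)=o(n).
\end{equation}
Using the chain rule and then \eqref{e:fano}, we get
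\begin{equation}\label{e:nocoin}
\begin{aligned}
 I(X_k;Y|A)&\le I(X_k;Y|A_k)+H(A|Y)\\
 &=I(X_k;Y)-I(A_k;Y)+o(n)\\
 &=o(n).
\end{aligned}
\end{equation}

Fix a cell $i$, and condition on values of $A$ and $Y_1,\dots,Y_{i-1}$. Let
$\pi$ be the conditional probability that $Y_i=1$. Some party $k$ punches the
cell with conditional probability at least $(1-\pi)/K$. The event
$\{X_{ki}=0,\ Y_i=1\}$ is impossible, but under the product of the two
conditional marginals it has some probability $q\ge\pi(1-\pi)/K$. Under this
conditioning, the mutual information between $X_{ki}$ and $Y_i$ is therefore at
least
\[
 \ln\frac1{1-q}\ge\frac{\pi(1-\pi)}K\ge\frac{h(\pi)^2}{4K},
\]
where we used $h(\pi)\le2\sqrt{\pi(1-\pi)}$. Now average over the conditioning
and over $i$. Since
\[
 I(X_k;Y|A)\ge\sum_iI(X_{ki};Y_i|A,Y_1,\dots,Y_{i-1}),
\]
Jensen's inequality gives
\[
 \Bigl(\frac{H(Y|A)}n\Bigr)^2\le\frac{4K}n\sum_kI(X_k;Y|A).
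\]
With \eqref{e:nocoin}, we conclude that
\begin{equation}\label{e:determined}
 H(Y|A)=o(n).
\end{equation}

\subsection{Heavy punching cannot last}

Fix a party $k$ and constants $0<\alpha<\beta<1/2$, and let
\[
 D_k=\{i:\alpha\le a_{ki}\le\beta\}.
\]
Obtain $X'$ from $X_k$ by independent omissions in $D_k$ that raise the sparing
probability there to $1/2$. Put $Y'=X'V_k$. By \eqref{e:public},
\[
 H(Y)\ge H(A)-o(n)\ge H(A_{-k})+nR_k-o(n).
\]
The sparing inequality \eqref{e:sparing} then gives
\begin{equation}\label{e:HYp}
\begin{aligned}
 H(Y')\ge{}&H(A_{-k})+nR_k-o(n)\\
 &+\bigl(\ln2-h(\beta)\bigr)\sum_{i\in D_k}v_{ki}.
\end{aligned}
\end{equation}

Next, the set function $\phi(z)=H(V_k(z)|A_{-k})$ is monotone and subadditive.
Since $(X_k,A_k)$ is independent of $(V_k,A_{-k})$, \eqref{e:determined} gives
\[
 \E\phi(X_k)=H(Y|X_k,A)=o(n).
\]
We bound $\phi(D_k)$ by Shearer's argument \cite{shearer}. For $i\in D_k$, let
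$\eta_i$ be the entropy of $V_{ki}$ given $A_{-k}$ and the values of $V_k$ in
the earlier cells of $D_k$. Then $\phi(D_k)=\sum_{i\in D_k}\eta_i$. Because
conditioning reduces entropy, $\phi(z)\ge\sum_{i\in z\cap D_k}\eta_i$ for every
$z$. Hence $\E\phi(X_k)\ge\alpha\,\phi(D_k)$, and so $\phi(D_k)=o(n)$.

Since $X'\subseteq X_k\cup D_k$, we now have
\begin{align*}
 H(Y'|X')&\le H(A_{-k})+\E\phi(X')\\
 &\le H(A_{-k})+\E\phi(X_k)+\phi(D_k)\\
 &=H(A_{-k})+o(n).
\end{align*}
Subtract this from \eqref{e:HYp}. The difference $I(X';Y')$ is at most
$nB_k\le nR_k+o(n)$, so $\sum_{i\in D_k}v_{ki}=o(n)$. As $s_i\le v_{ki}$, we
have proved

\begin{lemma}\label{l:half}
Let $K\ge2$ and $0<\alpha<\beta<1/2$. Along any sequence of schemes defining a
keyless equilibrium, $\sum_{i\in D_k}s_i=o(n)$ for every $k$.
\end{lemma}

This already has a consequence for two parties. Without keys, no equilibrium
can be sustained by codes in which both parties punch every cell with Toffoli's
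probability $0.609$.

\subsection{Nothing is left}

Insert \eqref{e:ve} and $h(s_i)\le s_i\ln(e/s_i)$ into \eqref{e:squeeze}. Cells
with $s_i=0$ contribute nothing on the right and may be dropped on the left. In
the other cells, $v_{ki}=s_i/a_{ki}$ and $\ln s_i=\sum_k\ln a_{ki}$. We obtain
\begin{equation}\label{e:budget}
 \sum_{i:\,s_i>0}s_i\Bigl(\sum_k\psi(a_{ki})-1\Bigr)\le o(n),
\end{equation}
where
\[
 \psi(b)=\frac1{eb}+\ln b .
\]
The function $\psi$ decreases from $\infty$ to 0 on $(0,1/e]$ and increases on
$[1/e,1]$. Moreover,
\[
 \psi(1/2)=2/e-\ln2>0.0426 .
\]
So we can choose $\alpha<1/e<\beta<1/2$ such that $\psi\ge0.042$ outside
$[\alpha,\beta]$. By \eqref{e:budget} and Lemma~\ref{l:half},
\[
 (0.042K-1)\sum_is_i\le0.042\sum_k\sum_{i\in D_k}s_i+o(n)=o(n).
\]
For $K\ge24$ the coefficient on the left is positive, and so $\av{s_i}\to0$. By
\eqref{e:squeeze} and the concavity of $h$, the total rate tends to zero as
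well. We have proved

\begin{theorem}\label{th:keyless}
For $K\ge24$, the only keyless equilibrium is $(0,\dots,0)$. This holds for
arbitrary codes, even if the writers use private coins.
\end{theorem}

By \eqref{e:canon}, the same parties have an equilibrium with positive rates
once keys are allowed.

\section{Conclusions}

We have asked how much of a tape's capacity survives selfish concurrent use
when the parties are free to choose their codes. The answers are as follows.
\begin{itemize}
\item With secret keys,
 \begin{itemize}
 \item two parties can keep more than $99.91\%$ of the cooperative total,
 against $48\%$ for canonical punching, but they cannot keep $99.94\%$;
 \item $K$ parties can keep only $e^{-K+O(\sqrt K)}$ of it, and canonical
 punching already attains the leading term of this exponent.
 \end{itemize}
\item With keys of vanishing rate, $24$ or more parties keep nothing.
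\end{itemize}
Two questions remain open. One is whether the term $\sqrt{2K}$ in
Theorem~\ref{th:many} can be removed. The other is whether there is a nonzero
keyless equilibrium for some $K$ between 2 and 23. The number 24 comes from the
inequality $K(2/e-\ln2)>1$, and we have no reason to think that it is the true
threshold.

\end{document}
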